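# On the size of coefficients in universal kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with bounded outputs, where the regression function is approximable with error $n^{-r}$ by $n$-term combinations of $K(\cdot,u)$ whose coefficients have $\ell_1$ norm at most $b_n$. For a Hölder kernel and constant $b_n$, Temlyakov obtained the error $(\ln m/m)^{r/(1+2r)}$ from $m$ samples. We show that this rate persists for all Hölder kernels if and only if $b_n$ grows at most polynomially, and for all analytic kernels if and only if $\ln b_n$ does. For $b_n=\exp(n^\tau)$ in the first case and $b_n=\exp\exp(n^\tau)$ in the second, the minimax rate for the worst kernel is $m^{-r/(1+\tau+2r)}$. The lower bounds apply to all estimators. They use the uniform measure on the two-dimensional torus and a Mercer kernel built for the given $r$ and $b_n$. With no bound on the coefficients, the rate can be arbitrarily slow for an entire Mercer kernel. The Gaussian kernel, however, keeps the original rate if the marginal measure dominates a multiple of Lebesgue measure on a cube. We also answer Temlyakov's question on the embedding of linear into nonlinear kernel classes.

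## 1. Introduction. Setting. Known results

Temlyakov [T] built a universal estimator for classes defined by sparse approximation with respect to a kernel. He imposed a bound on the coefficients of the approximants and stressed that it is important for his method. He also asked how these classes are related to the linear classes of Smale and Zhou [SZ]. We shall see that the linear classes of low smoothness can be included only if the bound grows with the number of terms. Our main goal is to find how much growth is possible and what it costs.

Let $X\subset\mathbb R^d$ and $\Omega\subset\mathbb R^k$ be compact, let $K$ be continuous on $X\times\Omega$, and put $\mathcal K:=\{K(\cdot,u)\}_{u\in\Omega}$. For a Borel probability measure $\mu$ on $X$ and $0<b\le\infty$ let
$$\sigma_{n,b}(f)_\mu:=\inf\Big\{\big\|f-\sum_{j=1}^nc_jK(\cdot,u_j)\big\|_{L_2(\mu)}:\ u_j\in\Omega,\ \sum_j|c_j|\le b\Big\}.$$
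For a positive nondecreasing sequence $\mathbf b=(b_n)$ define
$$A^r(\mathcal K,D,\mathbf b,\mu):=\{f:\ \sigma_{n,b_n}(f)_\mu\le Dn^{-r},\ n=1,2,\dots\}.$$
The classes of [T] correspond to constant sequences. We write $b$ for a constant sequence and $\infty$ when there is no bound.

The sample $\mathbf z=((x_i,y_i))_{i=1}^m$, $m\ge2$, consists of independent draws from a measure $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. The empirical risk is $\mathcal E_{\mathbf z}(f):=m^{-1}\sum_i(f(x_i)-y_i)^2$. Let $\mathcal M(\Theta,\mu)$ be the set of $\rho$ with $|y|\le1$, $\rho_X=\mu$ and $f_\rho\in\Theta$. The minimax accuracy is
$$e_m(\Theta,\mu):=\inf\Big\{\eta:\ \inf_{\mathbf z\mapsto f_{\mathbf z}}\ \sup_{\rho\in\mathcal M(\Theta,\mu)}\rho^m\{\|f_{\mathbf z}-f_\rho\|_{L_2(\mu)}\ge\eta\}<1/2\Big\}.$$
Here the estimator may depend on $\Theta$ and $\mu$. We write $\ll$ and $\asymp$ for inequalities up to constants independent of $m$ and $n$, and put
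$$\varrho_m:=(\ln m/m)^{r/(1+2r)}.$$
We call $K$ a *Hölder kernel* if, for some $0<\alpha\le1$,
$$\sup_x|K(x,u)-K(x,u')|\le C\|u-u'\|^\alpha.\tag{1.1}$$

**Theorem 1.1** ([T, Theorem 3.2]). *Let $K$ be a Hölder kernel and $D,b,R>0$. There is an estimator such that for $0<r\le R$, every $\mu$, every $\rho\in\mathcal M(A^r(\mathcal K,D,b,\mu),\mu)$ and $\eta\ge C\varrho_m$,*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|_{L_2(\mu)}\ge\eta\}\le Ce^{-cm\eta^2}.$$

We measure smoothness by polynomial approximation in $u$. Let $\omega(N)$, $N\in\mathbb N$, be positive numbers such that
$$N^\gamma\omega(N)\ \text{ is nonincreasing for some }\gamma>0.\tag{1.2}$$
We write $K\in\mathcal C(\omega)$ if for each $N$ there is a polynomial $P_N(x,u)$ in $u$ of degree less than $N$, with coefficients continuous in $x$, such that $|K-P_N|\le\omega(N)$ on $X\times\Omega$.

A Hölder kernel belongs to $\mathcal C(CN^{-\alpha})$: extend it in $u$ to a cube and apply Jackson's theorem. We call $K$ *analytic* if $K\in\mathcal C(Ce^{-cN})$ for some $C,c>0$. By Bernstein's theorem, this holds when the functions $K(x,\cdot)$ are holomorphic and uniformly bounded in a complex neighbourhood of a cube containing $\Omega$.

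Given $\omega$, $r$ and $\mathbf b$, let $N_n$ be the largest $N$ with
$$\omega(N)\ge n^{1-r}/b_n,\tag{1.3}$$
and let $N_n:=1$ if there is none. Put
$$\epsilon_m:=\min_{n\ge1}\Big(n^{-r}+\Big(\frac{n\ln(2nN_n)}m\Big)^{1/2}\Big).\tag{1.4}$$

Our main result is that the accuracy $C\epsilon_m$ is attainable for every $K\in\mathcal C(\omega)$ (Theorem 3.2). If $N_n\ge n^{1+\delta}$ for some $\delta>0$ and all large $n$, this order cannot be improved for a suitable Mercer kernel in $\mathcal C(\omega)$ (Corollary 4.1). In this range a single term can carry about $\ln b_n$ bits for a Hölder kernel, and about $\ln\ln b_n$ bits for an analytic one.

We use three known results. For a class $J$, let $\mathcal N(\beta,J)$ be its covering number at radius $\beta$ in the norm $m^{-1}\sum_i|f(x_i)|$, maximized over $x_1,\dots,x_m$.

**Theorem 1.2** ([GKKW, Theorem 11.4]). *Let $|y|\le1$, let $J$ consist of functions bounded by $1$, and let $a,\beta>0$. With probability at least $1-14\,\mathcal N(\beta/40,J)e^{-am/2568}$, every $f\in J$ satisfies*
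$$\|f-f_\rho\|^2_{L_2(\rho_X)}\le2\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\big)+a+\beta.$$

**Theorem 1.3** (Warren [W]; see also [GJ]). *A list of $s$ real polynomials of degree at most $N$ in $v$ variables takes at most $(8eNs)^v$ sign vectors in $\{-1,0,1\}^s$.*

**Theorem 1.4** (Banaszczyk [B]). *If $h_1,\dots,h_M$ lie in an origin-centred Euclidean ellipsoid with semiaxes $a_j$, then $\|\sum_i\pm h_i\|^2\le\sum_ja_j^2$ for some choice of signs.*

Section 2 compares the linear and nonlinear classes. The upper bounds are in Section 3 and the lower bounds in Section 4. Earlier work is discussed in Section 5.

## 2. Linear and nonlinear classes

In this section $\Omega=X$, and $K$ is a Mercer kernel (continuous, symmetric and positive semidefinite) with $K(x,x)\le1$. For a probability measure $\nu$, let $L_K$ be the integral operator with kernel $K$ on $L_2(\nu)$. The linear classes are
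$$W^r(K,D,\nu):=\{L_K^r\varphi:\ \|\varphi\|_{L_2(\nu)}\le D\}.$$

**Lemma 2.1.** *Let $f$ lie in the $L_2(\mu)$-closure of $b\cdot\operatorname{conv}(\pm\mathcal K)$. Then $\sigma_{n,b}(f)_\mu\le4b/n$ for all $n$.*

*Proof.* Take $b=1$. By density we may assume that $f$ is an average of elements of $\pm\mathcal K$ whose number is a large power of two. These elements lie in the unit ball of the reproducing kernel space $H_K$. The inclusion $H_K\to L_2(\mu)$ has squared Hilbert–Schmidt norm $\int K(x,x)\,d\mu\le1$.

Given an average of $g_1,\dots,g_{2M}$, apply Theorem 1.4 to the images of $h_i:=(g_{2i-1}-g_{2i})/2$ in $L_2(\mu)$. The signs select one element from each pair. The average of the selected $M$ elements differs from the original average by $M^{-1}\sum\pm h_i$, whose norm is at most $1/M$.

Repeat until the number of terms is the largest power of two $n'\le n$. The total error is at most $2/n'\le4/n$. $\square$

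**Theorem 2.1.** *For $n,b\ge1$, let $S_{n,b}(r)$ be the supremum of $\sigma_{n,b}(f)_\nu$ over all $X,K,\nu$ as above and all $f\in W^r(K,1,\nu)$. With constants depending only on $r$,*
$$S_{n,b}(r)\asymp n^{-r}+b^{-r/(1-r)}\quad(0<r<1),\qquad S_{n,b}(r)\asymp n^{-1}\quad(r\ge1).$$

*Proof.* A function $L_K\varphi$ lies in the closure of $\|\varphi\|_{L_2(\nu)}\operatorname{conv}(\pm\mathcal K)$. Since $\|L_K\|\le1$, Lemma 2.1 gives the upper bound for $r\ge1$.

For $r<1$ put $\lambda:=\max(n^{-1},b^{-1/(1-r)})$. Discarding the eigenvalues below $\lambda$ changes $f$ by at most $\lambda^r$. What remains has the form $L_K\varphi$ with $\|\varphi\|\le\lambda^{r-1}\le b$. Hence $\sigma_{n,b}(f)_\nu\le\lambda^r+4\lambda^{r-1}/n\le5\lambda^r$.

For the lower bounds we use uniform measures on finite sets.

Let $r<1$. On $2n$ points with $K(x,u)=\delta_{xu}$, the class contains the constant $(2n)^{-r}$, while every $n$-term sum vanishes at $n$ points or more. This gives the term $n^{-r}$. On a single point with $K=a:=(2b)^{-1/(1-r)}$, the class contains $a^r$, while admissible sums do not exceed $ab=a^r/2$. This gives the other term.

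Let $r\ge1$. On $2n$ points with $K(x,u)=(1+\delta_{xu})/2$, the class contains the constant $2^{-r}$. An $n$-term sum whose coefficients add up to $s$ equals $s/2$ at $n$ points or more, and its mean is $s/2+s/(4n)$. If its error is $\eta$, then
$$|s/2-2^{-r}|\le\sqrt2\,\eta,\qquad|s/2+s/(4n)-2^{-r}|\le\eta.$$
These inequalities force $\eta\ge c(r)/n$. $\square$

**Corollary 2.1.** *Let $r,s>0$. The following statement holds if and only if $s\le1\le r$: for every Mercer kernel $K$ and every $\nu$ there are constants $D,b$ with $W^r(K,1,\nu)\subset A^s(\mathcal K,D,b,\nu)$.*

*Proof.* Sufficiency follows from Theorem 2.1 and scaling. For necessity take the uniform measure on $\mathbb T=\mathbb R/\mathbb Z$ and
$$K(x,u)=\sum_{j\in\mathbb Z}\lambda_je^{2\pi ij(x-u)},\qquad\lambda_j=c(1+|j|)^{-\beta},\quad1<\beta\le2.$$
Every member of $A^s(\mathcal K,D,b,\nu)$ satisfies $|\hat f(j)|\le b\lambda_j$. Since $\lambda_j^r\cos2\pi jx\in W^r(K,1,\nu)$ for all $j$, we need $r\ge1$.

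Suppose $s>1$, and choose $\beta<s$. Given $u_1,\dots,u_n$, divide $\mathbb T$ into $2n$ equal arcs. At least $n$ of them contain no $u_i$ in their interior. Placing a rescaled smooth bump on each of these, we obtain $\phi$ with
$$\phi(u_i)=0,\qquad\int\phi\ge c,\qquad\|\phi\|_2\le C,\qquad\|\phi''\|_2\le Cn^2.$$
By interpolation, $\psi:=L_K^{-1}\phi$ satisfies $\|\psi\|_2\le Cn^\beta$. It is orthogonal to every $K(\cdot,u_i)$, and $\int\psi\ge c$. Thus $\sigma_{n,\infty}(1)_\nu\ge cn^{-\beta}$, although $W^r(K,1,\nu)$ contains a nonzero constant. $\square$

In particular, with a constant bound on the coefficients, the nonlinear class of order $r$ always contains the linear one only when $r=1$. For $r<1$, Theorem 2.1 restores the embedding with $b_n=n^{1-r}$, and shows that this order of growth is needed in the worst case.

## 3. An estimator without coefficient bounds

Fix functions $P_N(x,u)$, $N\ge1$, that are polynomials in $u$ of degree less than $N$ with coefficients continuous in $x$. Let $T$ denote truncation to $[-1,1]$, and define
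$$J_{n,N}:=\Big\{T\Big(\sum_{j=1}^nc_jP_N(\cdot,u_j)\Big):\ c_j\in\mathbb R,\ u_j\in\Omega\Big\}.$$
Let $f_{\mathbf z}$ minimize, to within $1/m$, the quantity
$$\mathcal E_{\mathbf z}(f)+\frac{An\ln(2mN)}m,\qquad f\in J_{n,N},\quad n,N\in\mathbb N.\tag{3.1}$$
Here $A=A(k)$ is a sufficiently large constant. Using countable dense sets of parameters makes the choice measurable.

**Theorem 3.1.** *Let $|y|\le1$, $t>0$, and fix $g=\sum_{j=1}^nc_jP_N(\cdot,u_j)$. With probability at least $1-8e^{-t}$,*
$$\|f_{\mathbf z}-f_\rho\|_{L_2(\rho_X)}^2\le4\|g-f_\rho\|^2_{L_2(\rho_X)}+C(k)\frac{n\ln(2mN)+t}m.$$

*Proof.* Fix $x_1,\dots,x_m$ and consider
$$\sum_jc_jP_N(x_i,u_j)-l/m,\qquad1\le i\le m,\quad|l|\le m.$$
These are at most $3m^2$ polynomials of degree at most $N$ in $n(k+1)$ variables. Parameters with the same sign vector give members of $J_{n,N}$ that differ by at most $1/m$ at every $x_i$. Theorem 1.3 therefore yields
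$$\ln\mathcal N(2/m,J_{n,N})\le7(k+1)\,n\ln(2mN).$$

Apply Theorem 1.2 to each $J_{n,N}$ with $\beta=80/m$ and $am/2568=(7k+9)n\ln(2mN)+t$. The failure probabilities add up to at most $14e^{-t}\sum_{n,N}(2N)^{-2n}=7e^{-t}$. For $A$ large enough, $a+\beta$ is at most twice the penalty in (3.1) plus $2568t/m$. Outside the exceptional event, comparison with $Tg$ in (3.1) gives
$$\|f_{\mathbf z}-f_\rho\|^2\le2\big(\mathcal E_{\mathbf z}(Tg)-\mathcal E_{\mathbf z}(f_\rho)\big)+C(k)\frac{n\ln(2mN)+t}m.$$

The variable $\xi:=(Tg(x)-y)^2-(f_\rho(x)-y)^2$ satisfies $|\xi|\le4$ and $\mathbb E\xi^2\le16\,\mathbb E\xi$. Also $\mathbb E\xi=\|Tg-f_\rho\|^2\le\|g-f_\rho\|^2$. By Bernstein's inequality, its sample mean is at most $2\mathbb E\xi+Ct/m$ with probability at least $1-e^{-t}$. $\square$

**Theorem 3.2.** *Let $\omega$ satisfy (1.2) and $K\in\mathcal C(\omega)$. Build $f_{\mathbf z}$ from the corresponding polynomials $P_N$. For all $r,D,\mathbf b,\mu$, all $\rho\in\mathcal M(A^r(\mathcal K,D,\mathbf b,\mu),\mu)$ and $\eta\ge C(k,\gamma,r,D)\epsilon_m$,*
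$$\rho^m\{\|f_{\mathbf z}-f_\rho\|_{L_2(\mu)}\ge\eta\}\le8e^{-c(k)m\eta^2}.\tag{3.2}$$

*Proof.* Let $n$ attain the minimum in (1.4), and put $N:=\lceil(N_n+1)n^{1/\gamma}\rceil$. By (1.2) and (1.3),
$$\omega(N)\le\omega(N_n+1)/n\le n^{-r}/b_n.$$
Take an admissible $n$-term approximant of $f_\rho$ with error at most $2Dn^{-r}$, and replace $K$ by $P_N$ in it. The resulting $g$ has error at most $(2D+1)n^{-r}$.

We have $\ln(2mN)\le C(\gamma)\ln(2nN_n)+\ln m$. If $m\le n^{4r+2}$, then $\ln m\le(4r+2)\ln n$. Otherwise $n\ln m/m\le nm^{-1/2}\le n^{-2r}$. In both cases Theorem 3.1 bounds the squared error by $C\epsilon_m^2+C(k)t/m$. It remains to take $t=c(k)m\eta^2$. $\square$

The estimator does not depend on $r$, $D$, $\mathbf b$ or $\mu$. Since $m\epsilon_m^2\ge\ln2$, the theorem also gives $e_m\ll\epsilon_m$.

For the Gaussian kernel and a nondegenerate measure, no bound on the coefficients is needed.

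**Theorem 3.3.** *Let $k=d$ and $K(x,u)=e^{-\|x-u\|^2}$. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on a cube $B\subset X$. Build $f_{\mathbf z}$ from*
$$P_N(x,u):=e^{-\|x\|^2}\sum_{l<N}\frac{(2\langle x,u\rangle)^l}{l!}.$$
*Then (3.2) holds for all $\rho\in\mathcal M(A^r(\mathcal K,D,\infty,\mu),\mu)$ and $\eta\ge C\varrho_m$, where $C=C(r,D,X,\Omega,\mu)$.*

*Proof.* Write an $n$-term sum as $f=e^{-\|x\|^2}g$, where
$$g(x)=\sum_{j=1}^nc_je^{\langle x,v_j\rangle}=\sum_{a\in\mathbb Z_+^d}M_a\frac{x^a}{a!},\qquad v_j=2u_j,\quad M_a=\sum_jc_jv_j^a.$$
Let $M_*$ be the largest $|M_a|$ with all $a_i<n$, and let $R$ bound the coordinates of the points of $2\Omega$.

For nodes $t_1,\dots,t_n\in[-R,R]$, the divided difference of $t^p$ of order $l$ has modulus at most $\binom plR^{p-l}$. By Newton's formula, $t^p$ agrees at these nodes with a polynomial of degree less than $n$ whose coefficients have $\ell_1$ norm at most
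$$\sum_l\binom plR^{p-l}(1+R)^l\le(1+2R)^p.$$
Applying this in each coordinate gives $|M_a|\le(1+2R)^{|a|}M_*$. Let $g_N$ be the part of the Taylor series of degree less than $N$. Then
$$\Delta:=\sup_X|g-g_N|\le(C/N)^NM_*.$$

Expansion in Legendre polynomials shows that the coefficients of $g_N$ are at most $C^N\|g_N\|_{L_2(B)}$. If $N\ge2dn$, every $a$ in the definition of $M_*$ has $|a|<N$ and $a!\le N^{N/2}$. Hence
$$M_*\le N^{N/2}C^N\big(\|g\|_{L_2(B)}+\Delta\big).$$
The last two displays give $\Delta\le2^{1-N}\|g\|_{L_2(B)}\le C2^{-N}\|f\|_{L_2(\mu)}$ for $N=\lceil C'n\rceil$, with $C'$ large enough.

Now choose $f$ within $2Dn^{-r}$ of $f_\rho$, so that $\|f\|_{L_2(\mu)}\le1+2D$. The function $e^{-\|x\|^2}g_N=\sum_jc_jP_N(x,u_j)$ is then within $Cn^{-r}$ of $f_\rho$. Apply Theorem 3.1 with $n\asymp(m/\ln m)^{1/(1+2r)}$. $\square$

## 4. Lower bounds

We take $X=\Omega=\mathbb T^2$, embedded in $\mathbb R^4$ as a product of two circles, and let $\mu_0$ be the uniform measure.

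**Theorem 4.1.** *Let $\omega$ satisfy (1.2), and let $r>0$, $\delta>0$ and $\mathbf b$ be given. There is a Mercer kernel $K\in\mathcal C(\omega)$ on $\mathbb T^2$ with the following property. If $n\ge n_0(\gamma,\delta)$ is a power of two,*
$$N_n\ge n^{1+\delta}\qquad\text{and}\qquad m\le n^{1+2r}\ln(2nN_n),\tag{4.1}$$
*then*
$$e_m\big(A^r(\mathcal K,1,\mathbf b,\mu_0),\mu_0\big)\ge c(\delta)\,n^{-r}.$$
*For $\omega(N)=N^{-\alpha}$, $0<\alpha\le1$, this kernel satisfies (1.1). For $\omega(N)=e^{-N^2}$ it is an entire function of the four angular variables.*

The kernel will be a sum of blocks, one for each $n$. We need to reach a block of very small amplitude while cancelling all the others, whose ranks may greatly exceed $n$. For this purpose each block gets its own horizontal line. Along that line every other block has low degree, so a single set of $n/2$ interpolation nodes cancels them all.

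*Proof.* We use the normalized Fejér kernel
$$F_M(t):=\Big(\frac{\sin\pi Mt}{M\sin\pi t}\Big)^2=\frac1M\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{2\pi ijt}.$$
It is nonnegative, equals $1$ at $0$, and vanishes at the other points of the grid $M^{-1}\mathbb Z/\mathbb Z$. Its translates by this grid sum to $1$, and $\|F_M\|_2^2\le1/M$. Since $(1-j/M)^2+(j/M)^2\ge1/2$, Parseval's identity gives
$$\Big\|\sum_{l=0}^{M-1}a_lF_M(\cdot-l/M)\Big\|_2^2\ge\frac1{2M}\sum_la_l^2.\tag{4.2}$$

*Step 1. The kernel.* Let $Q$ be the set of $q=2^p$ such that $n:=4q$ satisfies $n\ge n_0$ and $N_n\ge n^{1+\delta}$. For $q\in Q$ put
$$\ell:=\lfloor\tfrac12\log_2(N_n/n)\rfloor,\qquad M=M_q:=2q\,2^\ell.$$
We take $n_0$ so large that $q\ge32$ and $\ell\ge1$. From $N_n\ge n^{1+\delta}$ we get
$$p\le C(\delta)\ell,\qquad\ln(2nN_n)\le C(\delta)\ell.\tag{4.3}$$
Moreover $N_n/(2M)\ge2^\ell$, so (1.2) and (1.3) give
$$\omega(2M)\ge2^{\gamma\ell}\,n^{1-r}/b_n.\tag{4.4}$$

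Index the standard basis of $\mathbb R^{q\ell}$ as $\mathbf e_{i,l}$, with $i\le q$ and $l\le\ell$. Let $\Lambda_{i,l}$ be the $q\ell$ grid translates of $F_{q\ell}$. There are exactly $q2^\ell$ odd multiples of $1/M$ in $\mathbb T$. Label them $v_{i,s}$, with $i\le q$ and $s\in\{\pm1\}^\ell$, and put
$$w_{i,s}:=\frac1\ell\sum_{l=1}^\ell s_l\mathbf e_{i,l}.$$
For $x=(x_1,x_2)\in\mathbb T^2$ define
$$\Phi_q(x):=\sum_{i,l}\Lambda_{i,l}(x_2)\mathbf e_{i,l}+F_M(x_2-1/q)\sum_{i,s}F_M(x_1-v_{i,s})\,w_{i,s}.\tag{4.5}$$
Each of the two summands has $\ell_1$ norm at most $1$. Finally, set
$$K(x,u):=\sum_{q\in Q}a_q\langle\Phi_q(x),\Phi_q(u)\rangle,\qquad a_q:=\frac{\omega(2M_q)}{8p^2}.$$

Each inner product is a Mercer kernel bounded by $4$. It is a trigonometric polynomial of degree less than $M_q$ in each variable, and hence an algebraic polynomial in $u\in\mathbb R^4$ of degree less than $2M_q$. The terms with $2M_q>N$ contribute at most $\frac12\omega(N)\sum p^{-2}\le\omega(N)$. Thus $K$ is a Mercer kernel in $\mathcal C(\omega)$.

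If $\omega(N)=N^{-\alpha}$, Bernstein's inequality bounds the increment of the $q$th term by
$$Ca_qM_q^\alpha\|u-u'\|^\alpha\le Cp^{-2}\|u-u'\|^\alpha,$$
and (1.1) follows. If $\omega(N)=e^{-N^2}$, the $q$th term is at most $Ce^{-4M_q^2+CM_q}$ on any fixed compact subset of $\mathbb C^4$. Hence $K$ is entire.

*Step 2. Isolating a block.* Fix $q\in Q$ and let $\mathcal D(t):=\sum_{|j|<q}e^{2\pi ijt}$. For $v\in\mathbb T$ define the functional
$$\Delta_vg:=g\Big(v,\frac1q\Big)-\frac1{2q}\sum_{l=0}^{2q-1}\mathcal D\Big(v-\frac l{2q}\Big)\,g\Big(\frac l{2q},\frac1q\Big).$$
It annihilates every $g$ whose restriction to the line $u_2=1/q$ is a trigonometric polynomial of degree less than $q$. Its coefficients have $\ell_1$ norm at most $C\ln q$, by the usual bound for the Dirichlet kernel.

Let $q'\in Q$, $q'\ne q$. The first summand of $\Phi_{q'}$ is constant on this line. For the second summand there are two cases.

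- If $M_{q'}\ge q$, then $1/q$ and $1/q'$ are distinct points of the grid $M_{q'}^{-1}\mathbb Z/\mathbb Z$. The summand therefore vanishes on the line.
- If $M_{q'}<q$, the summand has degree less than $q$ on the line.

In both cases $\Delta_v\Phi_{q'}=0$.

For $\Phi_q$ itself, the first summand is again annihilated. The second equals $w_{i,s}$ at $(v_{i,s},1/q)$. It vanishes at the nodes $(l/(2q),1/q)$, because $l/(2q)$ is an even multiple of $1/M$. Consequently
$$\Delta_{v_{i,s}}K(x,\cdot)=a_q\langle\Phi_q(x),w_{i,s}\rangle.\tag{4.6}$$

*Step 3. A family in the class.* Let $\varepsilon:=c_0n^{-r}$, where $c_0=c_0(\delta)\le1/4$ is chosen below. For $S=(s^1,\dots,s^q)\in\{\pm1\}^{q\ell}$ put
$$f_S(x):=\varepsilon\langle\Phi_q(x),S\rangle.$$
Then $|f_S|\le2\varepsilon$. Since $S=\ell\sum_iw_{i,s^i}$, formula (4.6) gives
$$f_S(x)=\frac{\varepsilon\ell}{a_q}\sum_{i=1}^q\Delta_{v_{i,s^i}}K(x,\cdot).$$
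All $q$ functionals use the same $2q$ nodes, so $f_S$ is a combination of at most $3q\le n$ elements of $\mathcal K$. By (4.4) and (4.3), its coefficients have $\ell_1$ norm at most
$$\frac{C\varepsilon\ell q\ln q}{a_q}\le C\ell p^32^{-\gamma\ell}b_n\le C(\delta)\ell^42^{-\gamma\ell}b_n.$$
This is at most $b_n$ for $n\ge n_0(\gamma,\delta)$, since $\ell\ge c(\delta)p$.

Hence $\sigma_{j,b_j}(f_S)_{\mu_0}=0$ for $j\ge n$. For $j<n$ the zero approximant has error at most $2\varepsilon\le j^{-r}$. Therefore $f_S\in A^r(\mathcal K,1,\mathbf b,\mu_0)$.

*Step 4. Fano's inequality.* By the Varshamov–Gilbert lemma [Ts, Lemma 2.9], there are at least $2^{q\ell/8}$ vectors $S$ whose mutual Hamming distances are at least $q\ell/8$.

For two such vectors, (4.2) shows that the first summand of (4.5) contributes a function of norm at least $\varepsilon/2$ to $f_S-f_{S'}$. The second contributes a function of norm at most $2\varepsilon/\sqrt M\le\varepsilon/4$. Thus
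$$\|f_S-f_{S'}\|_{L_2(\mu_0)}\ge\varepsilon/4.$$

Let $\rho_S$ have marginal $\mu_0$ and outputs $y=\pm1$ with conditional mean $f_S$. Its Kullback–Leibler divergence from the measure with unbiased outputs is at most $\|f_S\|^2\le4\varepsilon^2$. For $S$ uniform in our family, the mutual information between $S$ and $\mathbf z$ is therefore at most $4m\varepsilon^2$. By (4.1) and (4.3),
$$4m\varepsilon^2\le C(\delta)c_0^2\,q\ell\le\frac{q\ell\ln2}{32}$$
once $c_0$ is small enough.

By Fano's inequality, every rule for identifying $S$ fails with probability at least
$$1-\frac{4m\varepsilon^2+\ln2}{(q\ell/8)\ln2}\ge\frac12.$$
An estimate within distance less than $\varepsilon/8$ of $f_S$ identifies $S$. Hence $e_m\ge\varepsilon/8$. $\square$

**Corollary 4.1.** *Suppose that $N_n\ge n^{1+\delta}$ for all large $n$. For the kernel of Theorem 4.1 and all large $m$,*
$$e_m\big(A^r(\mathcal K,1,\mathbf b,\mu_0),\mu_0\big)\asymp\epsilon_m,$$
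*with constants depending only on $r,\gamma,\delta$.*

*Proof.* The upper bound is Theorem 3.2. Let $n$ be the least power of two with $m\le n^{1+2r}\ln(2nN_n)$. It tends to infinity with $m$, so Theorem 4.1 applies. The inequality fails for $n/2$, and so $\epsilon_m\le2(n/2)^{-r}$. $\square$

**Corollary 4.2.** *Fix $r>0$ and $\mathbf b$, and write $e_m=e_m(A^r(\mathcal K,1,\mathbf b,\mu),\mu)$.*

*(a) The bound $e_m\ll\varrho_m$ holds for every Hölder kernel and every $\mu$ if and only if $b_n\ll n^a$ for some $a$.*

*(b) It holds for every analytic kernel and every $\mu$ if and only if $\ln(2+b_n)\ll n^a$ for some $a$.*

*(c) Let $\tau>0$. For Hölder kernels with $b_n=\exp(n^\tau)$, and for analytic kernels with $b_n=\exp\exp(n^\tau)$, we have*
$$e_m\ll m^{-r/(1+\tau+2r)}.$$
*In each case this order is attained, for all large $m$, by a Mercer kernel and the measure $\mu_0$.*

*Proof.* The growth conditions in (a) and (b) give $\ln N_n\ll\ln(2n)$ for $\omega=CN^{-\alpha}$ and $\omega=Ce^{-cN}$ respectively. Then $\epsilon_m\ll\varrho_m$, and Theorem 3.2 applies.

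Suppose the condition fails. Take $\delta=1$, with $\omega=N^{-\alpha}$ in (a) and $\omega=e^{-N^2}$ in (b). Since $\mathbf b$ is monotone, $\ln N_n/\ln n\to\infty$ along a sequence of powers of two. For these $n$ let $m=\lfloor n^{1+2r}\ln(2nN_n)\rfloor$. Then $\ln m=o(\ln(2nN_n))$, so $\varrho_m=o(n^{-r})$. But Theorem 4.1 gives $e_m\ge cn^{-r}$.

In (c) we have $\ln(2nN_n)\asymp n^\tau$ for all these choices of $\omega$. The claim follows from Theorem 3.2 and Corollary 4.1. $\square$

**Corollary 4.3.** *For every $r>0$ and every sequence $\zeta_m\to0$, there is an entire Mercer kernel on $\mathbb T^2$ such that*
$$e_m\big(A^r(\mathcal K,1,\infty,\mu_0),\mu_0\big)\ge\zeta_m\quad\text{for all large }m.$$

*Proof.* Take $\omega=e^{-N^2}$ and $\delta=1$, and let $c$ be the constant in Theorem 4.1. Choose increasing integers $m_n$ such that $\zeta_m\le c(2n)^{-r}$ for $m>m_n$. Let $\mathbf b$ grow so fast that $N_n\ge n^2$ and $\ln(2nN_n)\ge m_n$ for all $n$. If $n$ is a large power of two and $m_n<m\le m_{2n}$, apply Theorem 4.1 with $2n$ in place of $n$. $\square$

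The last corollary concerns the original setting of [T].

**Corollary 4.4.** *Let $b>0$ be constant. For every $r>1$ there is a Hölder Mercer kernel with*
$$e_m\big(A^r(\mathcal K,1,b,\mu_0),\mu_0\big)\asymp\varrho_m.$$
*For $r<1$, every Hölder Mercer kernel and every $\mu$ admit the faster rate $(\ln m/m)^{1/3}$.*

*Proof.* For $r>1$ take $\omega=N^{-\alpha}$ with $\alpha<\min(1,r-1)$. Then $N_n\asymp n^{(r-1)/\alpha}$, and Corollary 4.1 applies.

For $r<1$, every member of $A^r(\mathcal K,D,b,\mu)$ lies in the closure of $b\cdot\operatorname{conv}(\pm\mathcal K)$. By Lemma 2.1 it belongs to $A^1(\mathcal K,Cb,b,\mu)$, and Theorem 1.1 applies with exponent $1$. $\square$

## 5. Discussion

Corollary 4.2 gives the exact range of coefficient bounds to which Theorem 1.1 extends, for Hölder kernels and for analytic kernels. Corollary 4.3 shows that the bound cannot be dropped even for entire positive semidefinite kernels with a known uniform marginal. By Theorem 3.3, this failure does not occur for the Gaussian kernel with Lebesgue measure.

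The closest earlier results that we know concern neural networks. For Lipschitz activations, covering arguments give a logarithmic dependence on the size of the weights; see Petrova and Wojtaszczyk [PW]. The sufficiency in Corollary 4.2(a) is of this familiar kind.

Macintyre and Sontag [MS] and Maiorov and Pinkus [MP] constructed analytic activations for which networks of fixed size have unlimited capacity. Their examples use unbounded inner parameters. Our centres stay in a compact set, where the o-minimality arguments of [MS] give an analytic kernel finite capacity for each fixed $n$. Analytic curves whose intersection counts with algebraic curves grow arbitrarily fast appear in [GKP], which is a qualitative relative of Corollary 4.3. We know of no earlier sharp rate in terms of the coefficient bound and the smoothness of the kernel, or of the doubly exponential scale in Corollary 4.2(c).

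The tools of Section 3 are standard. Truncated least squares with a penalty is analysed in [GKKW] and [BCDD], and the use of Warren's bound in learning is developed in [GJ]. The estimate behind Theorem 3.3 is a Turán-type inequality for exponential sums. The new ingredient of Section 4 is the kernel (4.5), whose blocks can be isolated with only a constant-factor increase in the number of terms.

Section 2 combines known methods to answer the question in [T, Section 5]. The halving argument is the one used for kernel coresets in [PT] and [DM], and the bump-function argument is classical in numerical integration. Related bounds for sampled centres are in [RCR] and [Ba]. For saturation of kernel approximation see [We], and for links between integral-operator classes and sparse approximation see [T1].

Theorems 2.1 and 3.2 together give, for a Hölder Mercer kernel, one estimator with the bound (3.2) at accuracy $C\varrho_m$ on the nonlinear classes and on all $W^r(K,D,\rho_X)$ with $0<r\le1$. For $r\le1/2$, the corresponding rate in expectation is already known for every Mercer kernel [JCO].

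Our results have limitations. The extremal kernel depends on $r$ and $\mathbf b$, and its construction uses two variables. We do not claim that $\epsilon_m$ is sharp when $N_n\le n$. The estimator (3.1) is not claimed to be efficiently computable.

We also do not know whether Theorem 3.3 holds for every marginal measure. For Gaussian sums, the general bounds of Karpinski and Macintyre [KM] give capacity polynomial in $n$, whereas the rate $\varrho_m$ would call for a nearly linear bound.
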